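# Solvability sets for general systems of variational inequalities with inverse strongly monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general system of variational inequalities for two $\beta_i$-inverse strongly monotone operators on a closed convex set contains two constants $\mu_i\in(0,2\beta_i)$. Convergence theorems on unbounded sets assume that the system has a solution. We determine how this assumption can depend on the constants. The sets of pairs $(\mu_1,\mu_2)$ for which such a system is solvable are exactly the $F_\sigma$ subsets of the parameter rectangle. Each of them occurs for gradients of $C^\infty$ convex functions on $\mathbf R^3$, and also for the Landweber operators of two compact linear equations in $\ell^2$. Not all of them occur in the plane, and only sectors occur for real analytic operators on the whole of $\mathbf R^n$. We also show what survives when solvability is lost. If $\mu_1/\mu_2$ lies between the ratios of two solvable pairs, then the Picard iteration and the Halpern iteration with weights $1/(n+2)$ have residuals $O(n^{-1/4})$ and $O(n^{-1/2})$, respectively. Both orders are sharp.

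**AMS Subject Classification:** 47H05; 47H09; 47J20; 49J40

**Keywords:** general system of variational inequalities; solvability set; split feasibility problem; viscosity method; residual rate

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, with metric projection $P_C$. An operator $B:C\to\mathcal H$ is *$\beta$-inverse strongly monotone* ($\beta$-ism) if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ for all $x,y\in C$. The solutions of the variational inequality for $B$ on $C$ are the fixed points of $P_C(I-\lambda B)$, whichever $\lambda>0$ is chosen.

Let $B_i:C\to\mathcal H$ be $\beta_i$-ism for $i=1,2$. The general system of variational inequalities (GSVI) of Ceng, Wang and Yao [1] asks for $(x,y)\in C\times C$ such that

$$
\begin{cases}
\langle \mu_1B_1y+x-y,\ z-x\rangle\ge0, & \forall z\in C,\\
\langle \mu_2B_2x+y-x,\ z-y\rangle\ge0, & \forall z\in C.
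\end{cases}\tag{1.1}
$$

We call $(C,B_1,B_2)$ a *system*. The pair $\mu=(\mu_1,\mu_2)$ ranges over the usual rectangle $U=(0,2\beta_1)\times(0,2\beta_2)$.

**Lemma 1.1** (see [1]) *A pair $(x,y)$ solves (1.1) if and only if $y=P_C(x-\mu_2B_2x)$ and $x$ is a fixed point of*
$$G_\mu=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2).$$
*For $\mu\in U$ this mapping is nonexpansive.*

We write $\Xi(\mu)=\operatorname{Fix}(G_\mu)$ and call
$$\Lambda=\{\mu\in U:\Xi(\mu)\ne\emptyset\}$$
the *solvability set* of the system. If $C$ is bounded, as in the work of Yao, Liou and Kang [2], then $\Lambda=U$.

Ceng and Yao [3] allowed unbounded $C$ and added a split feasibility constraint. Let $A$ be a bounded linear operator and $Q$ a closed convex set in its target space. Put $\Gamma=C\cap A^{-1}(Q)$ and $\nabla f=A^*(I-P_Q)A$. For constant weights, their first theorem contains the following statement.

**Theorem CY** (see [3, Theorem 3.1]) *Let $\mu\in U$, let $S:C\to C$ be $k$-strictly pseudocontractive, and let $F:C\to C$ be a $\rho$-contraction with $\rho<\frac12$. Let $\theta,\delta>0$ and $\gamma\ge0$ satisfy $\theta+\gamma+\delta=1$ and $(\gamma+\delta)k\le\gamma$, and let $0<\lambda<2/\|A\|^2$. Let $\alpha_n>0$ be summable, and let $\sigma_n\in[0,1]$ satisfy $\sigma_n\to0$ and $\sum\sigma_n=\infty$. Starting from $x_0\in C$, define*

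$$
\begin{cases}
z_n=G_\mu x_n,\\
y_n=\sigma_nFx_n+(1-\sigma_n)P_C\big(z_n-\lambda(\nabla f(z_n)+\alpha_nz_n)\big),\\
x_{n+1}=\theta x_n+\gamma y_n+\delta Sy_n.
\end{cases}\tag{1.2}
$$

*If $\operatorname{Fix}(S)\cap\Xi(\mu)\cap\Gamma\ne\emptyset$ and $\|y_n-z_n\|\to0$, then $\{x_n\}$ converges strongly to a point of this intersection.*

The set $\Gamma$ does not depend on $\lambda$. In [3] the set $\Xi(\mu)$ is likewise written without its parameter, and it is assumed nonempty before the constants are specified. This raises the question studied here: *once $C$ is unbounded, how can the assumption $\Xi(\mu)\ne\emptyset$ depend on $\mu$?*

Several known facts suggest a simple answer. If $B_1=B_2$, which is Verma's system [4], testing each inequality with the other unknown gives $x=y$, so $\Lambda$ is empty or equal to $U$. Kaczmarz's method for a finite linear system has a limit cycle for every admissible relaxation parameter [5]. For operators defined on all of $\mathcal H$, the displacement formula of Bauschke and Moursi [6] shows that approximate solvability, meaning $\inf_x\|x-G_\mu x\|=0$, depends only on $\mu_1/\mu_2$.

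The closest work in the other direction concerns under-relaxed compositions. Baillon, Combettes and Cominetti [7] gave examples in which the existence of a cycle depends on the relaxation parameter. Cominetti, Roshchina and Williamson [8] showed that cycles of three relaxed projections may oscillate as this parameter tends to zero. We know of no description of the parameter sets that can occur for (1.1).

For an interval $J\subset(0,\infty)$, possibly empty or a single point, call $U_J=\{\mu\in U:\mu_1/\mu_2\in J\}$ a *sector*. Our answer is summarized in the table.

| Class of systems | Possible solvability sets |
|---|---|
| All systems | Exactly the $F_\sigma$ subsets of $U$ |
| $C=\mathbf R^3$, $B_i$ gradients of $C^\infty$ convex functions | All $F_\sigma$ subsets of $U$ |
| $C=\ell^2$, $B_ix=A_i^*(A_ix-b_i)$ with $A_i$ compact | All $F_\sigma$ subsets of $U$ |
| $\mathcal H=\mathbf R^2$ | Not all: $U\setminus\Lambda$ has no isolated point |
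| $\mathcal H=\mathbf R$ | Exactly the sectors |
| $C=\mathbf R^n$, $B_i$ real analytic | Exactly the sectors with $J$ open or a point |

Section 3 contains the constructions and Section 4 the restrictions. Section 5 shows that, on the sector spanned by $\Lambda$, the loss of solvability at worst halves the exponents in the standard residual estimates, and that this worst case occurs.

## 2 Preliminaries

Problem (1.1) involves only the products $\mu_iB_i$. Replacing $B_i$ by $2\beta_iB_i$ and $\mu_i$ by $\mu_i/(2\beta_i)$, we assume from now on that
$$\beta_1=\beta_2=\tfrac12,\qquad U=(0,1)^2 .$$
Thus $I-B_1$ and $I-B_2$ are nonexpansive.

We use the following standard facts; see [9].

- The fixed point set of a nonexpansive mapping $T:C\to\mathcal H$ is closed and convex. In particular, the level sets of an ism operator are convex.
- If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$ (demiclosedness).
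- The gradient of a convex function is $\frac12$-ism if it is $2$-Lipschitz (the Baillon–Haddad theorem).

**Lemma 2.1** *For each $\mu\in U$ there is $c>0$ such that, for all $x,x'\in C$,*
$$\|G_\mu x-G_\mu x'\|^2\le\|x-x'\|^2-c\|(x-G_\mu x)-(x'-G_\mu x')\|^2 .\tag{2.1}$$
*Moreover, all solutions $(x,y)$ of (1.1) for this $\mu$ have the same $x-y$, the same $B_1y$ and the same $B_2x$.*

*Proof* Let $B$ be $\frac12$-ism, $0<t<1$ and $T=P_C(I-tB)$. Firm nonexpansiveness of $P_C$ gives
$$\|Tx-Tx'\|^2\le\|x-x'\|^2-t(1-t)\|Bx-Bx'\|^2-\|(x-Tx)-(x'-Tx')-t(Bx-Bx')\|^2 .$$
The sum of the two subtracted terms is at least a positive multiple of $\|(x-Tx)-(x'-Tx')\|^2$. Applying this to both halves of $G_\mu$ gives (2.1). For two fixed points, all the subtracted terms must vanish. □

**Lemma 2.2** *Every solvability set is an $F_\sigma$ set.*

*Proof* Let $\Lambda_r$ be the set of $\mu\in U$ for which $\Xi(\mu)$ meets the closed ball of radius $r$ about $0$. Suppose that $\mu^k\to\mu\in U$, $x_k\in\Xi(\mu^k)$ and $\|x_k\|\le r$. The operators $B_i$ are Lipschitz, so
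$$\|G_\mu x_k-x_k\|=O(|\mu^k-\mu|)\to0.$$
By demiclosedness, $\mu\in\Lambda_r$. Hence $\Lambda=\bigcup_{r\in\mathbf N}\Lambda_r$ is a countable union of relatively closed subsets of the open set $U$. □

**Lemma 2.3** *Every $F_\sigma$ set $E\subset U$ has the form $\{\varphi<\infty\}$ with $\varphi:U\to[0,\infty]$ lower semicontinuous. Every such $\varphi$ is the supremum of a sequence of nonnegative functions $c_j\in C_c^\infty(U)$. It can also be written as $\sum_n\eta_n^2$ with each $\eta_n$ continuous.*

*Proof* Write $E$ as an increasing union of closed sets $E_k$, and put $\varphi(\mu)=\inf\{k\in\mathbf N:\mu\in E_k\}$.

For each rational disc whose concentric double has closure in $U$, fix a smooth $\chi:U\to[0,1]$ that equals $1$ on the disc and vanishes outside its double. Enumerate as $\{c_j\}$ all functions $q\chi\le\varphi$ with $q\ge0$ rational. Lower semicontinuity gives $\sup_jc_j=\varphi$. Finally, take $\eta_1^2=c_1$ and $\eta_n^2=\max_{j\le n}c_j-\max_{j<n}c_j$ for $n\ge2$. □

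The next lemma is a quantitative form of the argument of Brezis and Haraux [10] on ranges of sums.

**Lemma 2.4** *Let $\mu\in U$, $p\in C$ and $v\in\mu_1\operatorname{co}B_1(C)+\mu_2\operatorname{co}B_2(C)$. There is a constant $K$ such that*
$$\|G_\mu x-p\|^2+2\langle v,G_\mu x\rangle\le\|x-p\|^2+K,\qquad\forall x\in C .$$

*Proof* The vectors $v$ that admit such a constant form a convex set. We may therefore assume that $v=\mu_1B_1q_1+\mu_2B_2q_2$ with $q_i\in C$.

Let $B$ be $\frac12$-ism, $0<t<1$, $q\in C$, $x^+=P_C(x-tBx)$ and $e=x^+-x$. The projection inequality, tested at $p$, reads
$$\|x^+-p\|^2\le\|x-p\|^2-\|e\|^2-2t\langle Bx,x^+-p\rangle .$$
Since $x^+-p=(x-q)+(e+q-p)$, we also have
$$\langle Bx-Bq,x^+-p\rangle\ge\tfrac12\|Bx-Bq\|^2-\|Bx-Bq\|\,\|e+q-p\|\ge-\tfrac12\|e+q-p\|^2 .$$
Consequently,
$$\|x^+-p\|^2+2t\langle Bq,x^+-p\rangle\le\|x-p\|^2-\|e\|^2+t\|e+q-p\|^2 .$$

Apply this to the step with $B_2$ and then to the step with $B_1$, and denote their increments by $e_2$ and $e_1$. Adding the results gives
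$$\|G_\mu x-p\|^2+2\langle v,G_\mu x-p\rangle\le\|x-p\|^2+2\mu_2\langle B_2q_2,e_1\rangle+\sum_{i=1}^2\big(\mu_i\|e_i+q_i-p\|^2-\|e_i\|^2\big).$$
Because $\mu_i<1$, the terms involving $e_1,e_2$ have a sum that is bounded above, independently of $x$. □

Both constructions below start from a scalar system. Let $0<a,b\le1$, $C=\mathbf R$, $B_1y=ay$ and $B_2x=b(x-1)$. Direct substitution shows that its unique solution is
$$y=\Big(1+\frac ab\,\frac{\mu_1}{\mu_2}-a\mu_1\Big)^{-1}\in(0,1),\qquad x=(1-a\mu_1)y .\tag{2.2}$$

## 3 Smooth and linear systems and their solvability sets

We first show that, apart from two auxiliary coordinates, the solution sets themselves can be prescribed. Define $\pi:U\to(0,1)^2$ by
$$\pi_k(\mu)=(1+k\mu_1/\mu_2-\mu_1)^{-1},\qquad k=1,2 .$$
The pair $(1/\pi_1,1/\pi_2)$ is an invertible affine function of $(\mu_1/\mu_2,\mu_1)$. Hence $\pi$ is a diffeomorphism onto an open set.

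**Theorem 3.1** *Let $\Phi$ assign a subset of $\mathbf R^d$ to each $\mu\in U$. Assume one of the following:*

- (a) *$d=1$ and $\Phi(\mu)=\{\xi\in\mathbf R:\xi\ge\varphi(\mu)\}$, where $\varphi:U\to[0,\infty]$ is lower semicontinuous;*
- (b) *the values of $\Phi$ are nonempty, convex and contained in one bounded set, and the graph of $\Phi$ is closed in $U\times\mathbf R^d$.*

*Then there are convex $C^\infty$ functions $f_1,f_2$ on $\mathbf R^2\times\mathbf R^d$, with $f_2$ quadratic, such that $(\mathbf R^{2+d},\nabla f_1,\nabla f_2)$ is a system and*
$$\Xi(\mu)=\{(1-\mu_1)\pi(\mu)\}\times\Phi(\mu),\qquad\forall\mu\in U .\tag{3.1}$$

*Proof* The argument has three steps.

*Step 1. Description of $\Phi$ by inequalities.* There are unit vectors $a_j\in\mathbf R^d$, functions $c_j\in C_c^\infty(U)$ and a number $\varrho$ such that
$$\Phi(\mu)=\{\xi:\langle a_j,\xi\rangle+c_j(\mu)\le\varrho\ \text{ for all }j\ge1\}.\tag{3.2}$$
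In case (a), use Lemma 2.3 with $a_j=-1$ and $\varrho=0$. In case (b), let $\varrho$ bound the norms of all points in all the sets $\Phi(\mu)$. For each unit vector $a$, the function $\varrho-\max_{\xi\in\Phi(\mu)}\langle a,\xi\rangle$ is nonnegative and lower semicontinuous in $\mu$. Apply Lemma 2.3 to it for every $a$ in a countable dense subset of the sphere.

*Step 2. Construction of the functions.* Extend $\tilde c_j=c_j\circ\pi^{-1}$ by zero to a function in $C_c^\infty(\mathbf R^2)$. Fix a convex $\vartheta\in C^\infty(\mathbf R)$ with $\vartheta=0$ on $(-\infty,0]$, $\vartheta'>0$ on $(0,\infty)$ and $\vartheta'=1$ on $[1,\infty)$. Put
$$g_j(y,\xi)=\vartheta\big(\langle a_j,\xi\rangle+\tilde c_j(y)-\varrho\big).$$
Every derivative of $g_j$ of positive order is bounded. Choose $\varepsilon_j>0$ so small that each of
$$\varepsilon_jg_j(0),\qquad \varepsilon_j\|\nabla^2\tilde c_j\|_\infty,\qquad \varepsilon_j\|D^mg_j\|_\infty\quad(1\le m\le j+1)$$
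is at most $2^{-j}$. Then $g=\sum_j\varepsilon_jg_j$ is nonnegative, $C^\infty$ and convex in $\xi$, and $\|\nabla^2g\|\le1$.

The Hessian of $g_j$ is a positive semidefinite matrix plus $\vartheta'(\cdot)\nabla^2\tilde c_j$, and the latter acts only on the variable $y$. Therefore
$$f_1(y,\xi)=\tfrac12|y|^2+g(y,\xi)$$
satisfies $0\preceq\nabla^2f_1\preceq2I$. Let
$$f_2(x,\xi)=\tfrac12(x_1-1)^2+\tfrac14(x_2-1)^2 .$$
Both gradients are $\frac12$-ism.

*Step 3. Identification of the solutions.* If $g$ is omitted, (2.2) shows that the first two coordinates of a solution pair are $x=(1-\mu_1)\pi(\mu)$ and $y=\pi(\mu)$. By (3.2), $g(\pi(\mu),\xi)=0$ exactly when $\xi\in\Phi(\mu)$, and $\nabla g$ vanishes at every zero of $g$. This proves the inclusion $\supset$ in (3.1).

Conversely, let $((x,\xi),(y,\xi'))$ be a solution. Since $f_2$ does not depend on its last variable, $\xi'=\xi$ and $\nabla_\xi g(y,\xi)=0$.

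In case (a) we have $\partial_\xi g=-\sum_j\varepsilon_j\vartheta'(\tilde c_j(y)-\xi)$, so every $g_j$ vanishes at $(y,\xi)$. Hence $\nabla g(y,\xi)=0$, which gives $y=\pi(\mu)$, $x=(1-\mu_1)y$ and $\xi\in\Phi(\mu)$.

In case (b) we already have one solution. By Lemma 2.1, $\nabla f_2$ takes the same value at the new one, so again $x=(1-\mu_1)\pi(\mu)$ and $y=\pi(\mu)$. The point $\xi$ then minimizes the convex function $g(\pi(\mu),\cdot)$, whose minimum is $0$. Thus $\xi\in\Phi(\mu)$. □

**Corollary 3.1** *The mappings $\Phi$ in case (b) are exactly the mappings $\mu\mapsto L\,\Xi(\mu)$ obtained from a system on a compact convex set in a finite-dimensional space and a linear map $L$ into $\mathbf R^d$.*

*Proof* For compact $C$, the sets $\Xi(\mu)$ are nonempty and convex and have a closed graph. Their linear images therefore satisfy (b).

For the converse, restrict the system of Theorem 3.1 to a closed ball containing both components of all its solution pairs. These pairs remain solutions, and they satisfy $x-y=\mu_2B_2x=-\mu_1B_1y$. By Lemma 2.1, every solution on the ball satisfies the same equations, so no new solutions appear. □

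For example, every bounded continuous function on $U$ is the third coordinate of the unique solution of a system on a ball in $\mathbf R^3$.

In infinite dimensions no nonlinearity is needed. The operators in the next theorem are the gradients $\nabla f$ of two consistent split feasibility problems with singleton targets.

**Theorem 3.2** *Let $E\subset U$ be an $F_\sigma$ set and $\mathcal H=\ell^2\times\ell^2$. There are Hilbert–Schmidt operators $A_1,A_2$ on $\mathcal H$, with values in Hilbert spaces, and vectors $b_i\in A_i(\mathcal H)$ with the following property. The operators*
$$B_ix=A_i^*(A_ix-b_i),\qquad i=1,2,$$
*form a system on $C=\mathcal H$ that has exactly one solution for $\mu\in E$ and no solution for $\mu\in U\setminus E$.*

*Proof* Write $s=\mu_1/\mu_2$ and $t=\mu_1$. Let $\{\kappa_k\}_{k\ge1}$ list the rationals in $[1,2]$, each infinitely often. Put $a_k=2^{-k}$ and
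$$Y_k(\mu)=(1+\kappa_ks-a_kt)^{-1}\in(0,1),\qquad Y(\mu)=\big(2^{-k}Y_k(\mu)\big)_{k\ge1}\in\ell^2 .$$

*Step 1. For every compact $D\subset U$, the functions $Y_k$ span a dense subspace of $C(D)$.*

Let a finite signed measure $\nu$ on $D$ annihilate all $Y_k$, and fix a rational $\kappa\in[1,2]$. The function $a\mapsto\int(1+\kappa s-at)^{-1}d\nu$ is analytic near $0$ and vanishes along a sequence of positive numbers tending to $0$. Its Taylor coefficients therefore vanish:
$$\int t^j(1+\kappa s)^{-j-1}\,d\nu=0,\qquad j\ge0 .$$
By continuity this holds for all $\kappa\in[1,2]$. Differentiating in $\kappa$ at $\kappa=1$ gives
$$\int\Big(\frac s{1+s}\Big)^i\Big(\frac t{1+s}\Big)^j\frac{d\nu}{1+s}=0,\qquad i,j\ge0 .$$
The two quotients separate the points of $D$, so $\nu=0$ by the Stone–Weierstrass theorem.

*Step 2. Encoding $E$ by linear functionals.*

By Lemma 2.3, $E=\{\sum_n\eta_n^2<\infty\}$ with $\eta_n$ continuous. Exhaust $U$ by increasing compact sets $D_n$. Step 1 gives finitely supported $v_n\in\ell^2$ such that
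$$|\langle v_n,Y(\mu)\rangle-\eta_n(\mu)|\le2^{-n},\qquad\mu\in D_n.$$
Every $\mu\in U$ belongs to all but finitely many $D_n$. Hence
$$\big(\langle v_n,Y(\mu)\rangle\big)_{n\ge1}\in\ell^2\iff\mu\in E .\tag{3.3}$$

*Step 3. Construction of the system.*

Choose $\varepsilon_n>0$ with $\sum_n\varepsilon_n^2(1+\|v_n\|^2)\le1$, and define
$$A_1(y,\xi)=\Big(\big(\sqrt{a_k}\,y_k\big)_k,\ \big(\varepsilon_n(\langle v_n,y\rangle-\xi_n)\big)_n\Big),\qquad b_1=0,$$
$$A_2(x,\xi)=\big(\sqrt{a_k/\kappa_k}\;x_k\big)_k,\qquad b_2=A_2\big((2^{-k})_k,0\big).$$
The squared Hilbert–Schmidt norms are at most $2$, so both $B_i$ are $\frac12$-ism.

The second component of $B_2$ is zero. A solution pair therefore has the form $((x,\xi),(y,\xi))$, and the second component of $B_1(y,\xi)$ vanishes. The latter condition says that $\xi_n=\langle v_n,y\rangle$ for every $n$. When it holds, the first component of $B_1(y,\xi)$ is $(a_ky_k)_k$. The remaining equations then separate into scaled copies of (2.2), and they give
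$$y=Y(\mu),\qquad x_k=(1-a_k\mu_1)y_k.$$
These formulas determine at most one solution. By (3.3), they define a solution in $\mathcal H$ exactly when $\mu\in E$. □

**Corollary 3.2** *For $E\subset U$, the following are equivalent:*

1. *$E$ is the solvability set of some system;*
2. *$E$ is an $F_\sigma$ set;*
3. *$E$ is the solvability set of a system of gradients of $C^\infty$ convex functions on $\mathbf R^3$;*
4. *$E$ is the solvability set of a system of the form in Theorem 3.2.*

*Proof* Combine Lemmas 2.2 and 2.3 with Theorems 3.1(a) and 3.2. □

**Corollary 3.3** *Let $E\subset U$ be an $F_\sigma$ set, and take the system in (3) or (4) of Corollary 3.2. In (1.2), let $S=A=I$, $Q=\mathcal H$ and $F=0$, with parameters as in Theorem CY. For every starting point, (1.2) converges strongly if and only if $\mu\in E$. For the system in (4), the same is true of the alternating Landweber iteration $x_{n+1}=G_\mu x_n$.*

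*Proof* In this case (1.2) becomes
$$x_{n+1}=\theta x_n+(1-\theta)(1-\sigma_n)(1-\lambda\alpha_n)G_\mu x_n .$$
A strong limit of either iteration is a fixed point of $G_\mu$.

Conversely, let $p\in\Xi(\mu)$. For (1.2) we have $\|x_{n+1}-p\|\le\max\{\|x_n-p\|,\|p\|\}$ for all large $n$. Thus $\{z_n\}$ is bounded, $\|y_n-z_n\|\to0$, and Theorem CY applies.

For the last assertion, let $T$ be the linear part of $G_\mu$. It is a contraction with $\operatorname{Fix}(T)=\{0\}$, so $I-T$ has dense range. By (2.1), $T^n(I-T)\to0$ pointwise. Hence $T^n\to0$ pointwise and $G_\mu^nx_0\to p$. □

**Remark 3.1** Taking $E=U\cap\mathbf Q^2$, we obtain two compact linear equations for which the alternating Landweber iteration converges precisely when both step sizes are rational. This contrasts with the finite-dimensional behavior in [5]. Corollary 3.2 also resembles Nikol'skaya's description [11] of point spectra in separable Hilbert spaces by the $F_\sigma$ property, although that result is not used here.

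## 4 Finite-dimensional systems and their solvability criteria

We now show that the dimension and the regularity in Theorem 3.1 cannot be improved. The starting point is a version for (1.1) of the recession analysis of a single variational inequality; see [12].

Let $C_\infty$ be the recession cone of $C$. For $d\in C_\infty$, put
$$h_i(d)=\sup_{x\in C}\langle B_ix,d\rangle\in(-\infty,\infty],\qquad\omega_\mu(d)=\mu_1h_1(d)+\mu_2h_2(d).$$
For $t\ge0$ we have $\frac12\|B_i(q+td)-B_iq\|^2\le t\langle B_i(q+td)-B_iq,d\rangle$. Therefore
$$\langle B_iq,d\rangle=h_i(d)\quad\Longrightarrow\quad B_i(q+td)=B_iq\ \text{ for all }t\ge0 .\tag{4.1}$$

**Lemma 4.1** *Let $\mu\in U$.*

- (i) *If $(x,y)$ solves (1.1), then $\omega_\mu\ge0$ on $C_\infty$. If moreover $\omega_\mu(d)=0$, then*
$$\langle B_1y,d\rangle=h_1(d),\qquad\langle B_2x,d\rangle=h_2(d),\qquad\langle x-y,d\rangle=\mu_2h_2(d),$$
*and $(x+td,y+td)$ is a solution for every $t\ge0$.*
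- (ii) *If $\dim\mathcal H<\infty$ and $\Xi(\mu)$ is empty or unbounded, then $\omega_\mu(d)\le0$ for some unit vector $d\in C_\infty$.*

*Proof* (i) Test the two inequalities with $z=x+d$ and $z=y+d$, respectively:
$$\langle\mu_1B_1y+x-y,d\rangle\ge0,\qquad\langle\mu_2B_2x+y-x,d\rangle\ge0 .$$
The sum of the left sides is at most $\omega_\mu(d)$. If $\omega_\mu(d)=0$, both left sides vanish and both suprema are attained. The assertion about translates follows from (4.1).

(ii) Fix $p\in C$. There are $x_k\in C$ with $\|x_k\|\to\infty$ and $\|G_\mu x_k-p\|\ge\|x_k-p\|$. If $\Xi(\mu)$ is unbounded, take fixed points. If it is empty, take the solutions of $x_k=k^{-1}p+(1-k^{-1})G_\mu x_k$, which can have no cluster point.

Let $d\in C_\infty$ be a cluster point of $G_\mu x_k/\|G_\mu x_k\|$. For every $v\in\mu_1B_1(C)+\mu_2B_2(C)$, Lemma 2.4 bounds $\langle v,G_\mu x_k\rangle$ from above. Thus $\langle v,d\rangle\le0$, and so $\omega_\mu(d)\le0$. □

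**Theorem 4.1** *Let $\dim\mathcal H<\infty$.*

- (i) *The set of $\mu\in U$ for which $\Xi(\mu)$ is nonempty and bounded is a sector $U_J$ with $J$ open. If it is nonempty, then $U_J\subset\Lambda\subset U_{\bar J}$, where the closure is taken in $(0,\infty)$.*
- (ii) *If $C=\mathcal H$ and both $B_i$ are real analytic, then $\Lambda$ is a sector whose interval is open or a single point.*
- (iii) *If $\mathcal H=\mathbf R$, then $\Lambda$ is a sector.*

*Every sector allowed by (ii) or (iii) occurs in the corresponding class.*

*Proof* (i) By Lemma 4.1, the set in question is $U_J$, where
$$J=\{r>0:\ rh_1(d)+h_2(d)>0\ \text{ for all unit }d\in C_\infty\}.$$
This is an interval. On the compact set of unit vectors in $C_\infty$, the functions $h_i$ are lower semicontinuous and bounded below. For $r\in J$, the function $rh_1+h_2$ therefore has a positive lower bound there. The identities
$$r'h_1+h_2=(rh_1+h_2)+(r'-r)h_1\quad(r'>r),$$
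$$r'h_1+h_2=\tfrac{r'}r(rh_1+h_2)+\big(1-\tfrac{r'}r\big)h_2\quad(0<r'<r)$$
show that $J$ is open.

If $\mu\in\Lambda$, then $\omega_\mu\ge0$. Every ratio strictly between $\mu_1/\mu_2$ and a point of $J$ consequently belongs to $J$. This proves the second assertion.

(ii) Let $W$ be the subspace of all $d$ for which both functions $\langle B_i(\cdot),d\rangle$ are constant. By (4.1), both operators are invariant under translations along $W$. The system is thus the product of a system with constant operators $w_1,w_2$ on $W$ and an analytic system on $W^\perp$. The first factor is solvable exactly when $\mu_1w_1+\mu_2w_2=0$, that is, for all ratios, one ratio or none. By (i), it suffices to show that every solution set of the second factor is bounded.

We may therefore assume that $W=\{0\}$. Suppose that $\Xi(\mu)$ is unbounded, and let $(x,y)$ be a solution. By Lemma 4.1 and (4.1), there is $d\ne0$ such that $B_1(y+td)=B_1y$ and $B_2(x+td)=B_2x$ for $t\ge0$. By analyticity these identities hold for all real $t$. Monotonicity now gives
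$$\langle B_1z-B_1y,\ z-y-td\rangle\ge0,\qquad\forall z\in\mathcal H,\ \forall t\in\mathbf R,$$
so $\langle B_1(\cdot),d\rangle$ is constant. The same holds for $B_2$, contradicting $W=\{0\}$.

(iii) Let $\mu=c'\mu'+c''\mu''\in U$, with $c',c''>0$ and $\mu',\mu''\in\Lambda$. We must show that $\mu\in\Lambda$. Since $\omega_\mu\ge0$, Lemma 4.1(ii) settles this unless $\omega_\mu(d)=0$ for a unit $d\in C_\infty$.

In that case $\omega_{\mu'}(d)=0$ as well. By Lemma 4.1(i) and (4.1), there is a half-line on which each $B_i$ has the constant value $h_i(d)d$. On it, $\mu_1B_1+\mu_2B_2=0$. Any two points of this half-line with $x-y=\mu_2h_2(d)d$ solve (1.1).

For the final assertion, take $C=\mathbf R$ and $B_1\equiv-1$. Then (1.1) is solvable exactly when $\mu_1/\mu_2\in B_2(\mathbf R)$. Every nonempty interval is the range of a nondecreasing $2$-Lipschitz function $B_2$, which can be chosen analytic if the interval is open or a point. The choice $B_2\equiv-1$ gives the empty sector. □

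In the plane, $\Lambda$ can already be irregular. Along a ray, $\pi_1$ is a strictly monotone function of $\mu_1$. Keeping only this coordinate in the proof of Theorem 3.1(a), we see that every $F_\sigma$ subset of the part of a ray lying in $U$ is the trace of a planar solvability set. Nevertheless, a single pair of constants cannot be removed.

**Theorem 4.2** *If $\dim\mathcal H\le2$, then $U\setminus\Lambda$ has no isolated point. Hence $3$ is the least dimension in which every $F_\sigma$ subset of $U$ is a solvability set.*

*Proof* By Theorem 4.1(iii), we need only consider $\mathcal H=\mathbf R^2$. Suppose that $\mu^0\notin\Lambda$ and $O\setminus\{\mu^0\}\subset\Lambda$, where $O\subset U$ is an open disc centered at $\mu^0$.

*Step 1. Reduction to a system on an interval.*

Lemma 4.1 gives a unit $d\in C_\infty$ with $\omega_{\mu^0}(d)\le0$ and $\omega_\mu(d)\ge0$ on $O\setminus\{\mu^0\}$. Since $\omega_\mu(d)$ is linear in $\mu$, we have
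$$h_1(d)=h_2(d)=0 .\tag{4.2}$$
Choose coordinates in which $d=(0,1)$. Let $N$ be the closure of the projection of $C$ onto the first axis. Let $Z_i$ be the set of $s$ for which $B_i(s,\xi)\perp d$ at some point $(s,\xi)\in C$. These sets are nonempty by Lemma 4.1(i).

For $s\in Z_i$, (4.1) shows that $B_i(s,\xi)$ has a constant value $(\psi_i(s),0)$ for all large $\xi$. The function $\psi_i$ is nondecreasing and $2$-Lipschitz on $Z_i$. Moreover,
$$\{s\in Z_i:\psi_i(s)=b\}\ \text{ is convex for every }b,\tag{4.3}$$
because this set is the projection of $B_i^{-1}(b,0)$.

Extend $\psi_i$ to a nondecreasing $2$-Lipschitz function on $N$. We obtain a reduced system $(N,\psi_1,\psi_2)$, whose solutions are the pairs $(s,t)$ with
$$t=P_N(s-\mu_2\psi_2(s)),\qquad s=P_N(t-\mu_1\psi_1(t)).$$
Call such a solution *liftable* if $(s,t)\in Z_2\times Z_1$.

Then $\mu\in\Lambda$ if and only if the reduced system has a liftable solution. Indeed, by (4.2) and Lemma 4.1(i), every original solution has the form $((s,\xi),(t,\xi))$ with $(s,t)$ liftable. Conversely, a liftable solution gives such a pair for all large $\xi$. In the rest of the proof, solutions refer to the reduced system.

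*Step 2. There is a solution $(s_0,t_0)$ at $\mu^0$, and $s_0\ne t_0$.*

A solution with $s=t$ for one $\mu$ is a solution for every $\mu$. If one existed, Lemma 2.1 would force the liftable solutions on $O\setminus\{\mu^0\}$ to have $s=t$ too. They would then be solutions at $\mu^0$, which is impossible.

If there were no solution at $\mu^0$, the argument for (4.2) would apply to the reduced system. By Lemma 4.1(i), its solutions at other points of $O$ would satisfy $\psi_1(t)=\psi_2(s)=0$, and hence $s=t$. This has just been excluded.

After a reflection we may assume that $s_0>t_0$. Then $\psi_2(s_0)>0>\psi_1(t_0)$.

*Step 3. For every solution $(s_0,t_0)$ at $\mu^0$, both points are interior to $N$.*

Suppose that $t_0=\min N$, and increase $\mu_2^0$ slightly to obtain $\mu\in O$. The pair $(s_0,t_0)$ remains a solution. By Lemma 2.1, every solution $(s,t)$ at $\mu$ satisfies
$$s-t=s_0-t_0<\mu_2\psi_2(s_0)=\mu_2\psi_2(s).$$
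This forces $t=\min N$, and hence $(s,t)=(s_0,t_0)$. Thus $(s_0,t_0)$ is liftable, a contradiction. The case $s_0=\max N$ is symmetric.

It follows that
$$s_0-t_0=\mu_2^0\psi_2(s_0)=-\mu_1^0\psi_1(t_0).\tag{4.4}$$
Every $(s,t)$ close to $(s_0,t_0)$ is a solution at
$$\mu(s,t)=\Big(\frac{t-s}{\psi_1(t)},\ \frac{s-t}{\psi_2(s)}\Big)\in O .$$
By Lemma 2.1, $\mu(s,t)\ne\mu^0$ whenever $s-t\ne s_0-t_0$.

*Step 4. The solution at $\mu^0$ is unique.*

Otherwise, let $(s_0,t_0)$ be the midpoint of two distinct solutions. By Lemma 2.1, $\psi_2$ is constant near $s_0$ and $\psi_1$ is constant near $t_0$. For small $\varepsilon>0$, choose liftable solutions $(s^\pm,t^\pm)$ at $\mu(s_0,t_0\pm\varepsilon)$. Lemma 2.1 gives
$$\psi_2(s^\pm)=\psi_2(s_0),\qquad\psi_1(t^\pm)=\psi_1(t_0),\qquad s^\pm-t^\pm=s_0-t_0\mp\varepsilon .$$
By (4.3), their midpoint belongs to $Z_2\times Z_1$ and satisfies (4.4). It is a liftable solution at $\mu^0$, a contradiction.

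*Step 5. The unique solution is liftable.*

Suppose that $s_0\notin Z_2$. For every $t\ne t_0$ close to $t_0$, a liftable solution at $\mu(s_0,t)$ must have the form $(s_0+e,t+e)$ with $e\ne0$. It also satisfies
$$\psi_2(s_0+e)=\psi_2(s_0),\qquad\psi_1(t+e)=\psi_1(t).$$
Thus $\psi_2$ is constant on a one-sided neighborhood of $s_0$. In addition, each value $\psi_1(t)$ is taken on a nondegenerate interval. There are only countably many such values, so the continuous function $\psi_1$ is constant near $t_0$.

A small translate $(s_0+e',t_0+e')$ of the appropriate sign therefore satisfies (4.4), contradicting Step 4. Hence $s_0\in Z_2$, and by symmetry $t_0\in Z_1$. This gives $\mu^0\in\Lambda$, the final contradiction.

The last assertion of the theorem follows from Corollary 3.2, since $U\setminus\{\mu^0\}$ is an $F_\sigma$ set. □

**Remark 4.1** The systems of Theorem 3.2 are affine and have at most one solution. Parts (i) and (ii) of Theorem 4.1 therefore both fail in infinite dimensions. Theorem 4.2 gives a necessary condition only; we do not classify the planar solvability sets.

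## 5 Unsolvable systems and their residual rates

Let $\mathcal H$ again be arbitrary, and let $\widehat\Lambda$ be the smallest sector containing $\Lambda$. For $\mu\in U$ and $p\in C$, consider the Picard iteration and the Halpern iteration, which is the basic viscosity method:
$$u_0=x_0=p,\qquad u_{n+1}=G_\mu u_n,\qquad x_{n+1}=\frac1{n+2}\,p+\frac{n+1}{n+2}\,G_\mu x_n .\tag{5.1}$$
For $\mu\in\Lambda$, their residuals are $O(n^{-1/2})$ and $O(n^{-1})$, by (2.1) and [13], respectively.

**Theorem 5.1** *Let $\mu\in\widehat\Lambda$ and $p\in C$. There is $K\ge0$ such that*
$$\|G_\mu x-p\|^2\le\|x-p\|^2+K,\qquad\forall x\in C .\tag{5.2}$$
*The sequences (5.1) satisfy $\|u_n-p\|\le\sqrt{Kn}$, $\|x_n-p\|\le\sqrt{Kn}$ and*
$$\|u_n-G_\mu u_n\|=O(n^{-1/4}),\qquad\|x_n-G_\mu x_n\|\le4\sqrt{\frac K{n+1}} .$$

*Proof* Write $G=G_\mu$.

*Step 1. Growth.* We have $\mu=c_1\mu^1+c_2\mu^2$ with $c_j\ge0$ and $\mu^j\in\Lambda$. Let $(x^j,y^j)$ be a solution at $\mu^j$, and put
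$$v^j=\mu_1^jB_1y^j+\mu_2^jB_2x^j.$$
Adding the two inequalities in (1.1) shows that $\langle v^j,\cdot\rangle$ is bounded below on $C$. The same is true for $v=c_1v^1+c_2v^2$, which belongs to $\mu_1\operatorname{co}B_1(C)+\mu_2\operatorname{co}B_2(C)$. Lemma 2.4 now gives (5.2), and both growth bounds follow by induction.

*Step 2. The Halpern residual.* For $n\ge1$,
$$(n+2)(x_{n+1}-x_n)=(n+1)(Gx_n-Gx_{n-1})+\frac{Gx_{n-1}-p}{n+1},$$
and $\|Gx_{n-1}-p\|\le\sqrt{Kn}$. Since $2\|x_1-x_0\|\le\sqrt K$, summation gives
$$(n+2)\|x_{n+1}-x_n\|\le\sqrt K\,(1+2\sqrt n).$$
Combining this with $\|x_{n+1}-Gx_n\|\le\sqrt{K(n+1)}/(n+2)$ proves the stated bound.

*Step 3. The Picard residual.* For any $z\in C$, inequality (2.1) gives
$$c\sum_{k=0}^{n-1}\|(u_k-u_{k+1})-(G^kz-G^{k+1}z)\|^2\le\|p-z\|^2 .$$
Step lengths are nonincreasing along each orbit. Therefore
$$\|u_n-Gu_n\|\le\|z-Gz\|+\frac{\|p-z\|}{\sqrt{cn}} .$$
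Take $z=x_m$ with $m=\lceil\sqrt n\,\rceil$. The right side is $O(m^{-1/2}+\sqrt{m/n})=O(n^{-1/4})$. □

**Theorem 5.2** *There is an affine system on $\ell^2$ with $(\frac12,\frac12)\in\Lambda$, and a starting point $p$, such that for $\mu=(\frac14,\frac14)$,*
$$\|u_n\|\asymp\|x_n\|\asymp n^{1/2},\qquad\|u_n-G_\mu u_n\|\asymp n^{-1/4},\qquad\|x_n-G_\mu x_n\|\asymp n^{-1/2}.$$
*Thus all four orders in Theorem 5.1 are sharp.*

*Proof* Let $e_0,e_1,\dots$ be the standard basis, write $x^{(k)}=\langle x,e_k\rangle$, and let $Re_k=e_{k+1}$. Define
$$B_1x=x-Rx+2e_0,\qquad B_2x=(x^{(0)}-1)e_0 .$$
Both $I-B_i$ are nonexpansive, and $(-e_0,0)$ solves (1.1) at $(\frac12,\frac12)$. Hence $\mu=(\frac14,\frac14)\in\widehat\Lambda$, and Theorem 5.1 supplies the upper bounds.

Take $p=-\frac57e_0$ and $G=G_\mu$. The hyperplane $x^{(0)}=-\frac57$ is invariant under $G$, so it contains both sequences. For $x$ in this hyperplane, $y=x-\frac14B_2x$ satisfies $y^{(0)}=-\frac27$ and $y^{(k)}=x^{(k)}$ for $k\ge1$. Furthermore,
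$$(x-Gx)^{(k)}=\tfrac14\big(y^{(k)}-y^{(k-1)}\big),\qquad k\ge1 .$$
Telescoping and the Cauchy–Schwarz inequality give
$$\tfrac4{49}=\sum_{k\ge1}\big((y^{(k-1)})^2-(y^{(k)})^2\big)\le8\|x-Gx\|\,\|y\|\le8\|x-Gx\|\,\|x\| .$$
Together with the upper bounds for $\{x_n\}$, this proves both lower bounds for that sequence.

For the Picard iteration,
$$u_{n+1}-u_n=-\tfrac1{14}\big(\tfrac34I+\tfrac14R\big)^ne_1 .$$
The coordinates of $(\frac34I+\frac14R)^ne_1$ form a binomial distribution of variance $3n/16$. By Chebyshev's inequality, mass at least $13/16$ lies on at most $2\sqrt n+1$ coordinates. Its norm is therefore at least $\frac{13}{16}(2\sqrt n+1)^{-1/2}$.

Finally, $u_n-p$ has at most $n$ nonzero coordinates, and their sum is $-n/14$. Hence $\|u_n-p\|\ge\sqrt n/14$. □

**Remark 5.1** The results relate to earlier work as follows.

(i) Removing the boundedness of $C$, as in [3], introduces a hypothesis on the constants that can be as complicated as an arbitrary $F_\sigma$ set. In finite dimensions, Theorem 4.1(i) shows that one nonempty bounded solution set rules this out, apart from at most two boundary rays.

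(ii) The examples in [7, 8] exhibit particular failures of existence or convergence of relaxed cycles. For (1.1), Corollaries 3.1 and 3.2 characterize the possible behavior, and Theorem 4.2 identifies the least dimension in which all solvability sets occur.

(iii) The displacement formula in [6] is qualitative. Rates of asymptotic regularity for compositions without fixed points were obtained by Kohlenbach [14] and Sipoş [15], for factors that individually have approximate fixed points. Theorem 5.1 assumes solvability at other constants instead, and under this assumption Theorem 5.2 gives the exact exponents.
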